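\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Rp}{R^{\mathrm{peer}}}
\newcommand{\Rl}{R^{\mathrm{loc}}}

\begin{document}
\title{Peer Offloading without a Latency Cap:\\ Sharp Moment Thresholds for Square-Root Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fog node that offloads a task learns the task's latency only when the task returns, so the loss and the feedback delay are the same number. Yang et al.\ obtain square-root regret for this problem after capping the latency. We determine how far the cap can be relaxed. We consider one task node that runs each task once, with latencies that are fixed in advance and obey a known bound on a time-averaged moment. The following rates are for a fixed network as the horizon $T$ grows.

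With immediate feedback, a second moment suffices for regret $O(\sqrt T)$. If every task must be offloaded, a third moment is necessary and sufficient, and a moment of order $\alpha\in(1,3]$ gives minimax regret $\Theta(T^{2/(\alpha+1)})$. If the node may also compute locally with a known constant latency, the exact requirement drops to a moment of type $x^2\ln x$. For $\alpha\in(1,2]$ the minimax regret is then $\Theta(T^{1/\alpha}(\ln T)^{1-1/\alpha})$. The logarithm is forced by a construction that hides long outages among memoryless stalls, and it is attained by an admission rule that keeps only $O(\ln T)$ tasks pending. For long enough horizons, both rates are also determined up to absolute constants in the number of peers and the latency scales.
\end{abstract}

\section{Introduction}

In a fog network, a busy fog node (FN) can pass its tasks to nearby peers. The latency of a peer depends on its channel and its backlog, and the sender sees neither. The sender therefore has to learn from the completion times of its own tasks.

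Yang et al.\ \cite{Yang} model this as an adversarial multi-armed bandit with delayed feedback and propose the delayed exponential based (DEB) algorithm. Their guarantee concerns latencies capped at a level $T_{\max}$. Latencies in a congested network can have heavy tails, and a cap leaves the most harmful events out of the objective. One would like to replace the cap by a moment condition.

The difficulty is that a large latency does harm twice. It is a large loss, and its size stays unknown for a long time, during which more tasks may follow it to the same peer. The network model of \cite{Yang} also contains a remedy that its algorithm does not use: an FN can process a task itself. We find the moment condition that square-root regret requires, with and without this option.

\subsection{Prior Work}

For $K$ arms, losses in $[0,1]$ and a fixed delay $d$, the authors of \cite{CGMM} showed that the minimax regret is $\sqrt{(K+d)T}$ up to logarithms, following the full-information result in \cite{WO}. Variable delays with sum $D$ were treated in \cite{Thune,Bistritz,GJ}. The optimal bound $O(\sqrt{KT}+\sqrt{D\ln K})$ was obtained in \cite{ZS}, and a refined lower bound in \cite{MZS}. The work in \cite{Banker} allows losses of unknown range, with a delay term proportional to the largest loss, and \cite{Prudent} adds safety relative to a baseline. In these works the delay of a round does not depend on the action.

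The closest adversarial result is \cite{HC}, which allows arm-dependent delays and gives first-order upper bounds for losses in $[0,1]$. For $\alpha\le2$, truncation and those bounds already give the exponent of our upper bound without local computing. This holds up to logarithms, and requires that the learner be told how many observations of an arm are missing. Bounded losses that are revealed gradually were studied in \cite{BM}. The case in which the delay equals the cost was analyzed in \cite{SCLM} for bounded i.i.d.\ latencies, and stochastic linear bandits with loss-dependent delays were studied in \cite{SZM}.

Without delay, heavy tails are well understood. A moment of order $\alpha\in(1,2]$ leads to the bandit rate $K^{1-1/\alpha}T^{1/\alpha}$ \cite{BCL,HDH} and to the full-information rate $(\ln K)^{1-1/\alpha}T^{1/\alpha}$ \cite{SI}. Two moments therefore suffice for $\sqrt T$. We know of no earlier lower bound for heavy-tailed adversarial losses that are also delays, and of no earlier result showing that a constant-latency action improves the regret exponent in this problem.

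\subsection{Contribution and Organization}

We assume that (1) there is one task FN, and a dispatched task is neither cancelled nor restarted; (2) the latencies are fixed in advance; and (3) the horizon and the moment bound are known. Our contributions are the following.
\begin{itemize}
\item When every task must be offloaded, we determine the minimax expected regret for every moment order $\alpha>1$. The lower bound on the cost of delay holds even for first-in first-out (FIFO) peers.
\item When local computing with a known constant latency is available, we determine the minimax expected regret for $1<\alpha\le2$ and polynomially long horizons. At $\alpha=2$ its order in $T$ falls from $T^{2/3}$ to $\sqrt{T\ln T}$, and no policy removes the logarithm. DEB cannot obtain this gain by treating local computing as one more arm, however it is tuned.
\item Among convex moment functions of polynomial growth, we characterize those that allow regret $O(\sqrt T)$ in a fixed network. The thresholds in the two settings are $x^3$ and $x^2\ln x$.
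\end{itemize}

Section II gives the model. Sections III and IV treat the two settings, Section V derives the thresholds, and Section VI concludes. All proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{Network Model}

A task FN has $K\ge2$ service FNs as neighbors and receives one task in each slot $t=1,\dots,T$. It chooses an action $I_t\in\mathcal A$ for that task. We distinguish two settings.
\begin{enumerate}
\item \textbf{Peer-only:} $\mathcal A=\{1,\dots,K\}$.
\item \textbf{Local computing:} $\mathcal A=\{0,1,\dots,K\}$, where action $0$ processes the task locally.
\end{enumerate}
We write $A=|\mathcal A|$.

Under action $j$, task $t$ has latency $W_t^j\in[0,\infty)$, measured in slots, and returns at time $t+W_t^j$. The local latency is a known constant $W_t^0=c\ge1$. The array $(W_t^j)$ is chosen before the first slot. In slot $t$ the task FN knows the latency of each earlier task $s$ with $s+W_s^{I_s}\le t$. About every other earlier task, it knows only that the task has not returned. An array is \emph{FIFO} if $t+W_t^j$ is nondecreasing in $t$ for each $j$. As in \cite{Yang}, feedback may in general arrive out of order.

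\subsection{Latency Model}

A \emph{moment function} is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, $\phi(1)=1$ and at most polynomial growth. The main example is $\phi(x)=x^\alpha$. Let $M_t=\max_{1\le j\le K}W_t^j$. Given a scale $\sigma\ge1$, we consider the arrays with
\begin{equation}\label{eq:class}
\frac1T\sum_{t=1}^T\phi(M_t/\sigma)\le1 .
\end{equation}
With local computing we assume $c\le\sigma$.

One could instead impose \eqref{eq:class} on each service FN separately. That condition follows from \eqref{eq:class}, and by convexity it implies \eqref{eq:class} with scale $K\sigma$. All our statements about the order in $T$ therefore hold for it as well.

\subsection{Problem Formulation}

The expected regret of a randomized policy is
\[
R=\E\Big[\sum_{t=1}^TW_t^{I_t}\Big]-\min_{j\in\mathcal A}\sum_{t=1}^TW_t^j .
\]
Latencies are counted in full, including those of tasks that return after slot $T$. The minimax regret is the infimum over policies of the supremum of $R$ over arrays satisfying \eqref{eq:class}. We denote it by $\Rp$ and $\Rl$ in the two settings. A policy may depend on $T,K,\sigma,c$ and $\phi$.

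We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. Also $y^+=\max\{y,0\}$ and $\ln^+y=\ln\max\{y,1\}$.

\section{Peer-only Setting}

\subsection{Latency Bursts}

Suppose that all peers stall for $n$ slots, and that half of them then need $n$ further slots to finish the tasks received during the stall. Nothing returns during the stall, so about $n/2$ tasks each lose an extra $n$ slots. This burst creates regret of order $n^2$ and uses a moment budget of order $n^{\alpha+1}$. Taking $n$ of order $T^{1/(\alpha+1)}$ suggests the rate $T^{2/(\alpha+1)}$. We now give a policy that matches it.

\subsection{Proposed Early Diversion Algorithm}

One algorithm serves both settings. It has a timeout $\tau>0$, step sizes $\eta,\gamma>0$, and a base diversion probability $\epsilon\ge0$. In the peer-only setting $\epsilon=0$.

Let $G:\mathbb R\to(0,\infty)$ be the inverse of the increasing function
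\[
\psi(x)=\frac{3\ln x}{2\eta}-\frac{3}{\gamma\sqrt x}.
\]
For $L\in\mathbb R^{\mathcal A}$, define a number $\Lambda(L)$ and a distribution $p(L)$ by
\begin{equation}\label{eq:p}
\sum_{j\in\mathcal A}G(\Lambda(L)-L^j)=1,\qquad
p^j(L)=\frac{G'(\Lambda(L)-L^j)}{\sum_kG'(\Lambda(L)-L^k)} .
\end{equation}
The implicit normalization comes from \cite{AB}, and $\psi$ corresponds to the hybrid regularizer of \cite{ZS}. Those algorithms sample with the probabilities $G(\Lambda-L^j)$. We sample in proportion to $G'$, which keeps every probability from growing quickly.

Each task is either \emph{admitted} to the learner or \emph{diverted} to action $0$. The feedback of a diverted task is ignored. Put $l_t^j=\min\{W_t^j,\tau\}$, and put $l_t=l_t^{I_t}$ for an admitted task. The set of \emph{pending} tasks, its size and the diversion level are
\begin{equation}\label{eq:theta}
P_t=\{s<t:\ s\text{ admitted},\ s+l_s>t\},\qquad N_t=|P_t|,\qquad
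\theta_t=\epsilon\Big(1+\frac1{3c}\Big)^{N_t},
\end{equation}
with $\theta_t=0$ in the peer-only setting. A task stops being pending when it returns or reaches age $\tau$, and in both cases $l_s$ is then known. The timeout affects only learning: the regret still counts the whole latency. The loss estimate is
\begin{equation}\label{eq:est}
\tilde l_t^j=\frac{l_t\,\one\{I_t=j\}}{(1-\theta_t)\,p_t^j}\ \text{ if $t$ is admitted},\qquad \tilde l_t=0\ \text{ otherwise}.
\end{equation}

\begin{algorithm}[H]
\caption{Early Diversion (ED)}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $P_t$ and $\theta_t$ from \eqref{eq:theta}.
\State Set $p_t=p\big(\sum_{s<t,\,s\notin P_t}\tilde l_s\big)$, using \eqref{eq:p} and \eqref{eq:est}.
\State If $\theta_t>1/2$, divert the task. Otherwise divert it with probability $\theta_t$.
\State If the task is not diverted, admit it and draw $I_t\sim p_t$.
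\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:peer}
Let $\phi(x)=x^\alpha$ with $\alpha>1$, and put $\alpha_2=\min\{\alpha,2\}$ and $\alpha_3=\min\{\alpha,3\}$. If $T\ge K+16\sigma\log_2K$, then
\begin{equation}\label{eq:rho}
\Rp\asymp\rho:=\sigma K^{1-\frac1{\alpha_2}}\,T^{\frac1{\alpha_2}}
+(\sigma^{\alpha_3}T)^{\frac2{\alpha_3+1}}(\ln K)^{\frac{\alpha_3-1}{\alpha_3+1}} .
\end{equation}
ED attains the upper bound. The second term is a lower bound, up to an absolute constant, even if only FIFO arrays are allowed.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The first term is the rate without delay. For a fixed network, the second term dominates whenever $\alpha<3$. For comparison, apply the guarantee of \cite{Yang} with a cap $\tau$ and add the latency lost to the cap. This gives a bound of order $\tau\sqrt T+T\tau^{1-\alpha}$, which is at best of order $T^{1/2+1/(2\alpha)}$. That exceeds \eqref{eq:rho} polynomially for every finite $\alpha>1$.

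\section{Local Computing Setting}

\subsection{Diversion and Hidden Outages}

With local computing, the task FN can stop offloading when tasks fail to return. Doing so too readily is costly, since the best peer may be faster than the local processor in almost every slot.

The rule \eqref{eq:theta} balances these effects. It resembles random early detection \cite{RED}, with the exponential dependence on load used for admission control in \cite{AAP}. An admitted task of latency $l$ raises the diversion level by about $\theta/(3c)$ for $l$ slots. The extra diversions cost about $\theta l/3$. The same task had probability $\theta$ of being diverted, which saves about $\theta l$ on average. Diversion thus pays for itself, while keeping $N_t=O(c\ln(1/\epsilon))$.

The lower bound shows that no policy can react much sooner. Let the peers suffer short stalls whose lengths are exponential with mean $c/2$. However long a stall has lasted, offloading is still better in expectation than local computing. For a small $\delta>0$, about $T^{1-2\delta}$ stalls reach length $\delta c\ln T$, so a good policy must keep offloading through most of them. A long outage can then be disguised as one of these stalls, and it traps of order $c\ln T$ tasks.

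\subsection{Performance Analysis}

\begin{theorem}\label{thm:loc}
Let $\phi(x)=x^\alpha$ with $1<\alpha\le2$, and let $1\le c\le\sigma$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for $T\ge(K\sigma)^{C_\alpha}$,
\[
\Rl\asymp\sigma\,T^{1/\alpha}\,\big(K+c\ln K\ln T\big)^{1-1/\alpha}.
\]
ED attains the upper bound.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

At $\alpha=2$ the rate is $\sigma\sqrt{(K+c\ln K\ln T)T}$. This is the rate of a bandit with losses in $[0,\sigma]$ and a fixed delay $c\ln T$, although a single task may be delayed by $\sigma\sqrt T$ slots.

Adding a local arm to DEB does not give this gain. DEB starts from equal weights and samples in proportion to them. It changes the weight of an action only when a task sent there returns or reaches a timeout $d_{\max}$, and it never increases a weight. A task that reaches the timeout is recorded at that moment with loss $1$.

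\begin{theorem}\label{thm:deb}
Let $\phi(x)=x^\alpha$ with $1<\alpha\le3$, and fix $K$, $\sigma$ and $c$. Run the learning rule of DEB on $\{0,1,\dots,K\}$ with any parameters, which may depend on $T$. Its worst-case regret over \eqref{eq:class} is $\Omega(T^{2/(\alpha+1)})$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Moment Thresholds}

The same constructions and the same algorithm identify the exact conditions for square-root regret.

\begin{theorem}\label{thm:thr}
Fix $K\ge2$, $1\le c\le\sigma$ and a moment function $\phi$, and let $T\to\infty$. Both $\Rp$ and $\Rl$ are $\Omega(\sqrt T)$, and
\begin{align*}
\Rp=O(\sqrt T)&\iff\liminf_{x\to\infty}\frac{\phi(x)}{x^3}>0,\\
\Rl=O(\sqrt T)&\iff\liminf_{x\to\infty}\frac{\phi(x)}{x^2\ln x}>0 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Table \ref{tab} collects the results for power moments. Its first row is the familiar rate without delay.

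\begin{table}[h]
\centering
\caption{Order of the minimax regret in $T$ for $\phi(x)=x^\alpha$ and fixed $K,\sigma,c$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&$1<\alpha<2$&$\alpha=2$&$2<\alpha<3$&$\alpha\ge3$\\
\midrule
Immediate feedback&$T^{1/\alpha}$&$\sqrt T$&$\sqrt T$&$\sqrt T$\\
Peer-only&$T^{2/(\alpha+1)}$&$T^{2/3}$&$T^{2/(\alpha+1)}$&$\sqrt T$\\
Local computing&$T^{1/\alpha}(\ln T)^{1-1/\alpha}$&$\sqrt{T\ln T}$&$\sqrt T$&$\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

For one task FN and latencies fixed in advance, the latency cap of \cite{Yang} can be relaxed to a known third-moment bound without losing square-root expected regret. Local computing with constant latency lowers the requirement to a moment of type $x^2\ln x$. Neither requirement can be weakened.

Three questions remain. For $\alpha>2$ we have determined $\Rl$ only as a function of $T$. The hidden outages return tasks out of order, so FIFO peers may allow a better rate with local computing. Finally, restarting timed-out tasks, as proposed in \cite{Yang}, changes the objective and is not covered by our bounds.

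\appendices

\section{Proof of Theorem \ref{thm:peer}}

Lemmas \ref{lem:pot}--\ref{lem:master} cover both settings. We call the parameters of ED \emph{valid} if
\begin{align}
&\text{peer-only:}&&\epsilon=0,\qquad 64\eta\tau^2\le1;\label{eq:v1}\\
&\text{local computing:}&&\epsilon=192\eta\sigma^2\le\tfrac12,\qquad128c\eta\tau\ln(1/\epsilon)\le1 .\label{eq:v2}
\end{align}
Fix an array. Let $\bar M_t=\max_{j\in\mathcal A}W_t^j$ and $m_t=\min\{\bar M_t,\tau\}$. Let $\mathcal S$ be the set of admitted tasks, and let $\E_t$ denote expectation given the random choices made before slot $t$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:pot}
Let $\kappa^j(L)=\min\{\eta,\gamma\sqrt{G(\Lambda(L)-L^j)}\}$. Then $\sum_j\kappa^j(L)\le\gamma\sqrt A$. For all $L,\Delta\in\mathbb R^{\mathcal A}$,
\begin{equation}\label{eq:conc}
\Lambda(L+\Delta)-\Lambda(L)\le\langle p(L),\Delta\rangle .
\end{equation}
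If all coordinates of $\Delta$ are nonnegative, then
\begin{equation}\label{eq:ratio}
\exp\big(-\kappa^j(L)\Delta^j-\eta\langle p(L),\Delta\rangle\big)\le\frac{p^j(L+\Delta)}{p^j(L)}\le\exp\big(2\eta\langle p(L),\Delta\rangle\big).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality. Direct differentiation gives $0<-\psi''(x)\le\frac3{2x}\psi'(x)$. Hence, with $x=G(z)$,
\begin{equation}\label{eq:logder}
0<(\ln G')'(z)=\frac{-\psi''(x)}{\psi'(x)^2}\le\Big(\frac1\eta+\frac1{\gamma\sqrt x}\Big)^{-1}\le\min\{\eta,\gamma\sqrt x\}.
\end{equation}
In particular $G$ is convex. Put $z^j=\Lambda(L)-L^j$, $h=\Lambda(L+\Delta)-\Lambda(L)$ and $u=\langle p(L),\Delta\rangle$. By convexity,
\[
1=\sum_jG(z^j+h-\Delta^j)\ge1+\sum_jG'(z^j)(h-\Delta^j).
\]
Thus $h\le u$, which is \eqref{eq:conc}.

Now let $\Delta\ge0$, so that $h\ge0$. Put $r^j=G'(z^j+h-\Delta^j)/G'(z^j)$. The function $G'$ is increasing, and the last bound in \eqref{eq:logder} is nondecreasing in $z$. Therefore $e^{-\kappa^j(L)\Delta^j}\le r^j\le e^{\eta h}\le e^{\eta u}$. By Jensen's inequality and $\kappa^j\le\eta$, the average $\bar r=\sum_jp^j(L)r^j$ lies in $[e^{-\eta u},e^{\eta u}]$. The ratio in \eqref{eq:ratio} equals $r^j/\bar r$.
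\end{proof}

Associate the interval $[s,s+l_s)$ with each admitted task $s$. The definition of $P_t$ gives the following fact.
\begin{equation}\label{eq:overlap}
\text{If the intervals of }s_1<\dots<s_k\text{ share a point, then }s_1,\dots,s_{k-1}\in P_{s_k}.
\end{equation}
With local computing we also have $\ln(1+\frac1{3c})\ge\frac1{3c+1}\ge\frac1{4c}$, and so
\begin{equation}\label{eq:exp}
\theta_t\ge\epsilon\,e^{N_t/(4c)} .
\end{equation}

\begin{lemma}\label{lem:stab}
With valid parameters, $p_t^j\le2p_s^j$ for all $j$ whenever $s\in P_t$.
\end{lemma}
\begin{proof}
If $\tau\le1$, no task is ever pending, so assume $\tau>1$. Let $\bar n$ be the largest number of intervals that share a point. Always $\bar n\le\lceil\tau\rceil\le2\tau$. With local computing, an admitted task has $\theta_t\le1/2$, so \eqref{eq:overlap} and \eqref{eq:exp} give $\bar n\le1+4c\ln\frac1{2\epsilon}\le4c\ln\frac1\epsilon$. In both settings, validity gives $32\eta\tau\bar n\le1$.

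We argue by induction on $t$, in the manner of \cite{CGMM,Thune}. Let $s\in P_t$ and $s\le u<t$. Between slots $u$ and $u+1$, the argument of $p(\cdot)$ grows by the estimates of some admitted tasks $r\in P_u\cup\{u\}$. For each of them $p_u\le2p_r$, by the induction hypothesis, and hence $\langle p_u,\tilde l_r\rangle\le4l_r$. Multiplying the upper bound in \eqref{eq:ratio} over $u$ gives
\[
p_t^j/p_s^j\le\exp\Big(8\eta\sum_rl_r\Big),
\]
where the sum is over all these tasks. Each of them has $r>s-\tau$ and $r+l_r\le t<s+\tau$. Their intervals lie in a window of length $2\tau$, so $\sum_rl_r\le2\tau\bar n$. The ratio is at most $e^{1/2}<2$.
\end{proof}

For $t\in\mathcal S$ and $s\in P_t$, define
\[
X_{s,t}=l_s\,l_t\,\frac{\one\{I_t=I_s\}+p_t^{I_s}}{p_s^{I_s}},
\]
and put $X_{s,t}=0$ for all other pairs. Given the past, task $t$ is admitted with action $I_s$ with probability at most $p_t^{I_s}$. For valid parameters, Lemma \ref{lem:stab} therefore gives
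\begin{equation}\label{eq:X}
\E_tX_{s,t}\le4m_sm_t\,\one\{s\in P_t\}.
\end{equation}

\begin{lemma}\label{lem:master}
Let
\[
U=\frac{3\ln A}{2\eta}+\frac{3\sqrt A}{\gamma}+4(\gamma\sqrt A+\eta)\sum_tm_t^2+\sum_t(\bar M_t-\tau)^+ .
\]
The regret of ED satisfies
\begin{equation}\label{eq:master}
R\le U+4\eta\,\E\sum_{s<t}X_{s,t}+\E\Big[2c\sum_t\theta_t-\sum_{t\in\mathcal S}\theta_tl_t\Big],
\end{equation}
where the last term is absent in the peer-only setting.
\end{lemma}
\begin{proof}
Task $t$ is diverted with conditional probability at most $2\theta_t$. If it is admitted, its latency is at most $l_t+(\bar M_t-\tau)^+$, and $\langle p_t,\tilde l_t\rangle=l_t/(1-\theta_t)\ge l_t+\theta_tl_t$. Hence
\begin{equation}\label{eq:m1}
\E\sum_tW_t^{I_t}\le\sum_t(\bar M_t-\tau)^++\E\Big[\sum_t\langle p_t,\tilde l_t\rangle+2c\sum_t\theta_t-\sum_{t\in\mathcal S}\theta_tl_t\Big].
\end{equation}

Following \cite{GJ}, we compare $p_t$ with the look-ahead distribution $p(\tilde L_t)$, where $\tilde L_t=\sum_{s\le t}\tilde l_s$. Apply \eqref{eq:conc} with $L=\tilde L_t$ and $\Delta=-\tilde l_t$, and sum over $t$. Since $\Lambda(0)=\psi(1/A)$ and $\Lambda(L)\le L^j+\psi(1)$, every $j$ satisfies
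\begin{equation}\label{eq:m2}
\sum_t\langle p(\tilde L_t),\tilde l_t\rangle\le\Lambda(\tilde L_T)-\Lambda(0)\le\tilde L_T^j+\frac{3\ln A}{2\eta}+\frac{3\sqrt A}\gamma .
\end{equation}
Moreover $\E_t\tilde l_t^j=l_t^j\one\{\theta_t\le1/2\}\le W_t^j$.

Next let $t\in\mathcal S$. Let $L$ be the argument that defines $p_t$, and write $\kappa_t=\kappa(L)$. Then $\tilde L_t=L+\Delta$ with $\Delta=\tilde l_t+\sum_{s\in P_t}\tilde l_s$. Use the lower bound in \eqref{eq:ratio}, the inequality $1-e^{-y}\le y$, and $1/(1-\theta_s)\le2$ for admitted $s$. These give
\begin{align}
\langle p_t-p(\tilde L_t),\tilde l_t\rangle
&\le2l_t\big(\kappa_t^{I_t}\Delta^{I_t}+\eta\langle p_t,\Delta\rangle\big)\nonumber\\
&\le4l_t^2\Big(\frac{\kappa_t^{I_t}}{p_t^{I_t}}+\eta\Big)+4\eta\sum_{s\in P_t}X_{s,t}.\label{eq:m3}
\end{align}
For $t\notin\mathcal S$ the left side is zero. The first term of \eqref{eq:m3} contributes at most $4m_t^2(\sum_j\kappa_t^j+\eta)\le4m_t^2(\gamma\sqrt A+\eta)$ in conditional expectation. Combining \eqref{eq:m1}--\eqref{eq:m3} proves the lemma.
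\end{proof}

Now consider the peer-only setting. If $s\in P_t$, then $t-s<\max\{m_s,m_t\}$. Charge each such pair to an index with the larger value of $m$. An index $u$ is charged at most $2m_u$ pairs, each with $m_sm_t\le m_u^2$. Under \eqref{eq:v1}, inequalities \eqref{eq:X} and \eqref{eq:master} thus give
\begin{equation}\label{eq:peerbound}
R\le U+32\eta\sum_tm_t^3 .
\end{equation}

By Jensen's inequality, the class \eqref{eq:class} for $\alpha>3$ is contained in the class for $\alpha=3$. So assume $\alpha\le3$. Put $B=\sigma^\alpha T$ and
\[
\tau=(B/\rho)^{1/(\alpha-1)},\qquad\eta=\frac{\ln K}{64\rho},\qquad\gamma=\frac{\sqrt K}\rho .
\]
Since $\sum_tM_t^\alpha\le B=\rho\tau^{\alpha-1}$, we have $\sum_t(M_t-\tau)^+\le\rho$ and $\sum_tm_t^3\le\tau^2\rho$. The second term of \eqref{eq:rho} gives $\rho^{\alpha+1}\ge B^2(\ln K)^{\alpha-1}$, that is, $\rho\ge\tau^2\ln K$. Hence \eqref{eq:v1} holds.

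We also have $\sum_tm_t^2\le\rho^2/K$. For $\alpha\ge2$ this follows from $\sum_tm_t^2\le\sigma^2T$. For $\alpha\le2$, the first term of \eqref{eq:rho} gives $\rho^\alpha\ge K^{\alpha-1}B$, that is, $\rho\ge K\tau$, while $\sum_tm_t^2\le\tau\rho$. Substituting into \eqref{eq:peerbound} gives $R\le106\rho$.

\subsection{Lower Bound}

In all lower bounds we draw a random array that always satisfies \eqref{eq:class}. The worst-case regret of a policy is at least its average regret on that array.

For an integer $2\le k\le T$, a \emph{$k$-marking} marks the slots independently with probability $k/T$, in order, and stops once $\lfloor k/2\rfloor$ slots are marked. By Chebyshev's inequality, it fails to reach that number with probability at most $k/(k/2+1)^2\le1/2$. The expected number of marks is therefore at least $k/6$.

\begin{lemma}\label{lem:spike}
Let $\phi(x)=x^\alpha$, $T\ge K$ and $H=\sigma(T/K)^{1/\alpha}$. Then $\Rp\ge HK/12$. If $HK/T\le c$, then also $\Rl\ge HK/12$.
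\end{lemma}
\begin{proof}
Take a $K$-marking and an independent, uniformly random service FN $j^*$. Every other service FN has latency $H$ in the marked slots, and all remaining peer latencies are $0$. The array satisfies \eqref{eq:class}, and $j^*$ has total latency $0$.

Given the past, every service FN has expected latency at most $HK/T$. If $HK/T\le c$, we may therefore replace each local action by action $1$, discarding its feedback, without increasing the expected latency. So assume that the policy only offloads.

Fix the marks and the policy's random seed. Run the policy on the array in which all $K$ service FNs have latency $H$ in the marked slots. It visits at most $K/2$ of them in those slots. With probability at least $1/2$, $j^*$ is not among them. The true run is then identical and pays $H$ for each mark.
\end{proof}

Let $b=\lfloor\log_2K\rfloor$, so that $b\ge\frac12\ln K$. Give each service FN a label $v(j)\in\{0,1\}^b$, using every label at least once. The next lemma adapts the block construction of \cite{WO}.

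\begin{lemma}\label{lem:burst}
Let $n,Q$ be positive integers with $2nbQ\le T$ and $2nbQ\,\phi(2n/\sigma)\le T$. Then $\Rp\ge bn^2\sqrt Q/4$, even for FIFO arrays.
\end{lemma}
\begin{proof}
Split the first $2nbQ$ slots into episodes $(k,q)$, with $k\le b$ and $q\le Q$. Each episode has positions $i=0,\dots,2n-1$ and an independent fair bit $\xi_{k,q}$. At position $i$, FN $j$ has latency
\[
2n-i-n\,\one\{i<n,\ v_k(j)=\xi_{k,q}\}.
\]
All later latencies are $0$. The array is FIFO and satisfies \eqref{eq:class}.

No task of an episode returns before position $n$, so the first $n$ actions are independent of the episode's bit. Relative to the latencies $2n-i$, the policy saves $n^2/2$ per episode in expectation. Consider an FN whose $k$-th bit agrees with a majority of $\xi_{k,1},\dots,\xi_{k,Q}$, for every $k$. It saves $bn^2(Q+\E|Z|)/2$ in expectation, where $Z$ is a sum of $Q$ independent signs. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{Q/3}$.
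\end{proof}

For $\alpha\le2$, Lemma \ref{lem:spike} gives the first term of \eqref{eq:rho}. For $\alpha>2$ we use \cite[Theorem 5.1]{Auer}: if $T\ge K\ge2$, every bandit policy with immediate feedback has expected regret at least $\sqrt{KT}/20$ on some array of losses in $\{0,1\}$. A policy with immediate feedback can simulate a delayed one, so scaling these losses by $\sigma$ gives the first term.

For the second term with $\alpha\le3$, take $Q=1$ and $n=\lfloor\frac12(B/b)^{1/(\alpha+1)}\rfloor$. The condition $T\ge16\sigma b$ gives $n\ge1$ and $2nb\le T$, and by construction $b(2n)^{\alpha+1}\le B$. Lemma \ref{lem:burst} yields
\[
\Rp\ge\tfrac1{64}B^{2/(\alpha+1)}\,b^{(\alpha-1)/(\alpha+1)} .
\]
For $\alpha>3$ and $\sigma\ge2$, take $n=\lfloor\sigma/2\rfloor$ and $Q=\lfloor T/(\sigma b)\rfloor$. The lemma gives a bound of order $\sqrt{\sigma^3Tb}$. For $\alpha>3$ and $\sigma<2$, the bound $\sqrt{KT}/20$ suffices, and arrays with entries in $\{0,1\}$ are FIFO. This proves Theorem \ref{thm:peer}. \qed

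\section{Proof of Theorem \ref{thm:loc}}

\subsection{Upper Bound}

Diversion replaces the cubic term of \eqref{eq:peerbound} by a term of type $x^2\ln x$.

\begin{lemma}\label{lem:loc}
With local computing and parameters satisfying \eqref{eq:v2}, the regret of ED on every array satisfies
\[
R\le U+576\,\eta c\sigma^2T+384\,\eta c\sum_tm_t^2\ln^+(m_t/\sigma).
\]
\end{lemma}
\begin{proof}
We first bound the last term of \eqref{eq:master}. Let $s$ be the $(r+1)$-th oldest member of $P_t$. The $r$ older members were already pending in slot $s$, so $N_s\ge r$. Summing a geometric series gives
\[
3c(\theta_t-\epsilon)=\sum_{r=0}^{N_t-1}\epsilon\Big(1+\frac1{3c}\Big)^r\le\sum_{s\in P_t}\theta_s .
\]
An admitted task $s$ belongs to at most $l_s$ of the sets $P_t$. Summing over $t$, we obtain on every run
\begin{equation}\label{eq:surplus}
2c\sum_t\theta_t-\sum_{s\in\mathcal S}\theta_sl_s\le3c\epsilon T-c\sum_t\theta_t .
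\end{equation}

To bound the terms $X_{s,t}$, put $\nu(y)=12c\ln^+(y/\sigma)$. We split the pairs $s<t$ into three types. The type of a pair is determined before the choice in slot $t$.

\emph{Type 1: $N_t>\nu(\max\{m_s,m_t\})$.} Here $m_sm_t\le\sigma^2e^{N_t/(6c)}$. Also $N_t\le12c\,e^{N_t/(12c)}$. By \eqref{eq:X} and \eqref{eq:exp}, the sum of $\E_tX_{s,t}$ over such $s$ is at most
\[
4N_t\sigma^2e^{N_t/(6c)}\le48c\sigma^2e^{N_t/(4c)}\le\frac{48c\sigma^2\theta_t}\epsilon=\frac{c\,\theta_t}{4\eta}.
\]
In \eqref{eq:master}, these pairs are paid for by the negative term of \eqref{eq:surplus}.

\emph{Type 2: $m_s\le m_t$ and $N_t\le\nu(m_t)$.} By \eqref{eq:X}, the sum of $\E_tX_{s,t}$ over such $s$ is at most $4m_t^2\nu(m_t)$.

\emph{Type 3: $m_t<m_s$ and $N_t\le\nu(m_s)$.} Fix $s$, and let $Y_s$ be the sum of $X_{s,t}$ over such $t$. Realize ED with an independent random seed for each slot, and fix all seeds except that of slot $s$. We may assume $\theta_s\le1/2$, since $Y_s=0$ if task $s$ is diverted. Let \emph{run $j$} be the run in which task $s$ is admitted and $I_s=j$. It has probability at most $p_s^j$. Choose $j^*$ with $l_s^{j^*}=m_s$, and mark the quantities of run $j^*$ with a star.

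While a task is pending, it affects the algorithm only through the count $N_t$. By induction on $t$, runs $j$ and $j^*$ have the same $P_t$, the same $p_t$ and the same decision in every slot $s<t<s+l_s^j$. Let
\[
J=\{t\in\mathcal S^*:\ s<t<s+m_s,\ m_t<m_s,\ N_t^*\le\nu(m_s)\}.
\]
In run $j$ we then have
\[
Y_s\le\frac{m_s}{p_s^j}\sum_{t\in J}l_t^*\big(\one\{I_t^*=j\}+p_t^{*j}\big).
\]
Averaging over the seed of slot $s$ gives at most $2m_s\sum_{t\in J}l_t^*$.

In run $j^*$, the intervals of the tasks in $J$ lie in $(s,s+2m_s)$. Suppose that $k\ge1$ of them share a point. By \eqref{eq:overlap}, when the last of these was dispatched, the other $k-1$ were pending, and so was $s$. Thus $k\le\nu(m_s)$. It follows that $\sum_{t\in J}l_t^*\le2m_s\nu(m_s)$, and so $\E Y_s\le4m_s^2\nu(m_s)$.

Adding the three types gives
\[
4\eta\,\E\sum_{s<t}X_{s,t}\le c\,\E\sum_t\theta_t+32\eta\sum_tm_t^2\nu(m_t).
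\]
Together with \eqref{eq:master} and \eqref{eq:surplus}, this proves the lemma.
\end{proof}

The hypothesis $T\ge(K\sigma)^{C_\alpha}$ implies $T\ge2^{C_\alpha}$ and $K,\sigma,c\le T^{1/C_\alpha}$. Put $\Gamma=K+c\ln K\ln T$ and
\[
\tau=\sigma(T/\Gamma)^{1/\alpha},\qquad\eta=\frac{\ln K}{256\,\Gamma\tau},\qquad\gamma=\frac{\sqrt K}{\Gamma\tau},\qquad\epsilon=\frac{3\sigma^2\ln K}{4\,\Gamma\tau}.
\]
For $C_\alpha$ large enough, $\Gamma\le T$ and $\tau\ge\sigma^2$. Then $K\sigma^2\le\Gamma\tau\le\sigma T$, so $T^{-2}\le\epsilon\le1/2$. Also $128c\eta\tau\ln(1/\epsilon)\le c\ln K\ln T/\Gamma\le1$. Hence \eqref{eq:v2} holds.

Since $c\le\sigma$, we have $\sum_t\bar M_t^\alpha\le2\sigma^\alpha T=2\Gamma\tau^\alpha$. Therefore
\[
\sum_tm_t^2\le2\Gamma\tau^2,\qquad\sum_t(\bar M_t-\tau)^+\le2\Gamma\tau,\qquad\sigma^2T\le\Gamma\tau^2,\qquad\ln^+(m_t/\sigma)\le\ln T .
\]
Every term in Lemma \ref{lem:loc} is now at most an absolute constant times $\Gamma\tau=\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}$.

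\subsection{Lower Bound}

We keep the number $b$ and the labels $v(j)$ from Appendix A.

\begin{lemma}[Hidden outages]\label{lem:hidden}
Let $n,Q$ be positive integers and let $H\ge4n$. Suppose that
\[
bQn\le T,\qquad bQn\,\phi(n/\sigma)+bn\,\phi(2H/\sigma)\le T .
\]
Then
\[
\Rl\ge\min\Big\{\frac{bnH}8,\ \frac{cQn}4\,e^{-2n/c}\Big\}.
\]
\end{lemma}
\begin{proof}
Split the first $bQn$ slots into $b$ consecutive phases of $Q$ episodes each. An episode has positions $i=0,\dots,n-1$. After the last episode, all peer latencies are $0$. Draw $\xi$ uniformly from $\{0,1\}^b$, and let $j^*$ be a service FN with label $\xi$. There are two kinds of episode.
\begin{itemize}
\item In a \emph{stall}, every service FN has latency $(S-i)^+$ at position $i$. Here $S$ is the minimum of $n$ and an exponential variable with mean $c/2$, drawn independently for the episode.
\item In an \emph{outage} in phase $k$, FN $j$ has latency $n-i+H\,\one\{v_k(j)\ne\xi_k\}$ at position $i$.
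\end{itemize}
Every array with at most one outage per phase satisfies \eqref{eq:class}.

Fix a policy whose worst-case regret $\bar R$ is less than $\frac14cQn\,e^{-2n/c}$. We show that $\bar R\ge bnH/8$. Call $W_t^{I_t}-W_t^{j^*}$ the \emph{excess} of slot $t$. For any fixed placement of at most one outage per phase, the expected total excess is at most $\bar R$. After the last episode the excess is nonnegative. For an episode, let $z$ be its expected number of local actions.

\emph{A stall has expected excess at least $cz/2$.} At position $i$ the excess is $\one\{I_t=0\}(c-(S-i)^+)$. If $S>i$, no task of the episode has returned. With all other randomness fixed, $I_t$ is therefore the same for all values $S>i$. By memorylessness, $\E[S-i\mid S>i]\le c/2$. Hence $\E[\one\{I_t=0\}(S-i)^+]\le\frac c2\Pr(I_t=0)$, which gives the claim.

\emph{An outage with $z\le n/2$ has expected excess at least $nH/8$.} Let the outage be in phase $k$. None of its tasks returns before the episode ends, and $\xi_k$ affects no earlier episode. So its actions are independent of $\xi_k$. An offloaded task has expected excess $H/2$, and a local task has excess at least $-n$. The total is at least
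\[
(n-z)\frac H2-zn\ge\frac{nH}4-\frac{n^2}2\ge\frac{nH}8 .
\]

We now place one outage with $z\le n/2$ in each phase, by induction on the phase. Suppose that this has been done for phases $1,\dots,k-1$, and that all other episodes are stalls. Every episode then has nonnegative expected excess. So one of the $Q$ stalls of phase $k$ has
\[
z\le\frac{2\bar R}{cQ}<\frac n2\,e^{-2n/c}.
\]
For this stall $\Pr(S=n)=e^{-2n/c}$. Its expected number of local actions given $S=n$ is thus less than $n/2$.

Replace this stall by an outage. Both in the outage and in a stall with $S=n$, none of the episode's tasks returns during the episode. The policy therefore acts with the same law in both cases, and the new outage has $z\le n/2$. Earlier episodes are unaffected. This completes the induction.

With all $b$ outages in place, the expected total excess is at least $bnH/8$.
\end{proof}

Let $\delta=(1-1/\alpha)/4$, and take
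\[
n=\lceil\delta c\ln T\rceil,\qquad H=\frac\sigma2\Big(\frac T{2bn}\Big)^{1/\alpha},\qquad Q=\Big\lfloor\frac T{2bn\max\{1,n/\sigma\}^\alpha}\Big\rfloor .
\]
The two displayed hypotheses of Lemma \ref{lem:hidden} hold by construction. We have $b\le\log_2T$, $n\le2\sigma\ln T$ and $e^{-2n/c}\ge e^{-2}T^{-2\delta}$. For $C_\alpha$ large enough, it follows that $Q\ge1$, $H\ge4n$ and
\[
\frac{cQn}4e^{-2n/c}\ge\frac{T^{1-2\delta}}{16e^2\,b\,(2\ln T)^2}\ge T^{1-3\delta}\ge\sigma bn\,T^{1-4\delta}\ge\frac{bnH}8 .
\]
Consequently,
\[
\Rl\ge\frac{bnH}8\ge\frac\sigma{32}\,T^{1/\alpha}\,(\delta c\,b\ln T)^{1-1/\alpha}.
\]
Here $b\ge\frac12\ln K$, and $\delta^{1-1/\alpha}=\delta^{4\delta}\ge e^{-4/e}$.

For $C_\alpha$ large enough we also have $\sigma(K/T)^{1-1/\alpha}\le1\le c$. Lemma \ref{lem:spike} then gives $\Rl\ge\sigma T^{1/\alpha}K^{1-1/\alpha}/12$. The larger of the two lower bounds is at least an absolute constant times $\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}$. This proves Theorem \ref{thm:loc}. \qed

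\section{Proof of Theorem \ref{thm:deb}}

Let $n=\lfloor T^{1/(\alpha+1)}/3\rfloor$. Since $\alpha>1$, we may take $T$ so large that $n\ge2$ and $5n^2/(2T)\le c$. In both arrays below, the peer latencies are at most $3n$ and vanish outside at most $n$ slots. Hence \eqref{eq:class} holds.

\emph{Case $d_{\max}>n$.} In the first $n$ slots, give FN $1$ latency $n$ and every other service FN latency $3n$. During these slots only the weight of action $0$ can change, and it cannot increase. Each service FN is thus chosen with probability at least $1/(K+1)$. The expected latency in each of these slots is at least $n(3K-2)/(K+1)\ge4n/3$. The regret against FN $1$ is at least $n^2/3$.

\emph{Case $d_{\max}\le n$.} Take an $n$-marking and an independent, uniformly random service FN $j^*$. In the marked slots, give $j^*$ latency $2n$ and every other service FN latency $3n$. Every task offloaded in a marked slot reaches the timeout, so the run of DEB does not depend on $j^*$.

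Let $\pi_t\le n/T$ be the conditional probability that slot $t$ is marked, given the earlier marks. Relative to $j^*$, offloading has expected excess $\pi_tn(1-1/K)\ge\pi_tn/2$. Local computing has expected excess $c-2n\pi_t\ge\pi_tn/2$. Since $\E\sum_t\pi_t\ge n/6$, the regret is at least $n^2/12$. \qed

\section{Proof of Theorem \ref{thm:thr}}

Arrays with peer latencies in $\{0,1\}$ satisfy \eqref{eq:class}. On them, replacing a local action by action $1$ and discarding its feedback never increases the latency. The bound of \cite{Auer} quoted in Appendix A therefore gives $\Omega(\sqrt T)$ in both settings. Below, implied constants may depend on $K,\sigma,c$ and $\phi$.

\emph{Peer-only, sufficiency.} If $\liminf\phi(x)/x^3>0$, then $x^3=O(1+\phi(x))$. The class \eqref{eq:class} lies in a third-moment class with a larger fixed scale, and Theorem \ref{thm:peer} gives $O(\sqrt T)$.

\emph{Peer-only, necessity.} Let $x\to\infty$ along a sequence with $\phi(x)=o(x^3)$. Take
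\[
n=\lfloor\sigma x/2\rfloor,\qquad Q=1,\qquad T=\lceil2nb\,\phi(x)\rceil .
\]
Since $\phi(x)\ge1$, Lemma \ref{lem:burst} applies and gives $\Rp=\Omega(x^2)$. On the other hand, $T\to\infty$ and $\sqrt T=o(x^2)$.

\emph{Local computing, sufficiency.} If $\liminf\phi(x)/(x^2\ln x)>0$, then $\sum_t\bar M_t^2\ln(e+\bar M_t)=O(T)$, uniformly over \eqref{eq:class}. Take
\[
\tau=\frac{\sqrt T}{\ln T},\qquad\eta=\gamma=\frac1{128c\sqrt T},\qquad\epsilon=192\eta\sigma^2 .
\]
For large $T$ we have $1/T\le\epsilon\le1/2$, so \eqref{eq:v2} holds. Moreover
\[
\sum_t(\bar M_t-\tau)^+\le\frac{\sum_t\bar M_t^2\ln(e+\bar M_t)}{\tau\ln(e+\tau)}=O(\sqrt T).
\]
All other terms in Lemma \ref{lem:loc} are $O(1/\eta+\eta T)=O(\sqrt T)$.

\emph{Local computing, necessity.} Let $x\to\infty$ along a sequence with $\phi(x)=o(x^2\ln x)$. Take
\[
n=\Big\lceil\frac{c\ln x}{16}\Big\rceil,\qquad H=\frac{\sigma x}2,\qquad T=\big\lceil2bn\max\{\phi(x),x^2\}\big\rceil,\qquad Q=\Big\lfloor\frac T{2bn\max\{1,\phi(n/\sigma)\}}\Big\rfloor .
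\]
Since $\phi$ has polynomial growth, $Q\ge x^2/(\ln x)^{O(1)}$. For large $x$, all hypotheses of Lemma \ref{lem:hidden} hold. Also $e^{-2n/c}\ge e^{-2}x^{-1/8}$, so the minimum in that lemma is eventually its first term. Hence $\Rl=\Omega(x\ln x)$, while $T\to\infty$ and $\sqrt T=o(x\ln x)$. \qed

\end{document}
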